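# THE LARGE-UPDATE EXPONENT OF HYPERBOLIC-LOGARITHMIC KERNEL METHODS FOR LINEAR PROGRAMMING IS SHARP UNDER BOUNDED-GROWTH STEPS AND SAFEGUARDED LINE SEARCH

Claude

*Autonomous unpublished manuscript*

For a hyperbolic-logarithmic kernel function with parameter $p$, Guerdouh, Chikouche, Touil and Yassine proved that the large-update interior-point method needs $\mathcal O(n^{\kappa}\log\frac n\epsilon)$ iterations, where $\kappa=\frac{p+2}{2p+2}$. We prove two lower bounds for every fixed $p\ge1$.

First, there is a linear program on which the method, started on the central path, needs $\Omega((n/\log n)^{\kappa}\log\frac n\epsilon)$ iterations for $e^{-n/(3\log n)}\le\epsilon\le1$. This holds for all step sizes that increase no variable by more than a fixed factor.

Second, for every $\delta>0$ and a threshold proportional to $n$, there are a linear program and an admissible noncentral starting point for which one barrier update takes at least $n^{\kappa-\delta}$ fraction-to-the-boundary steps. The same holds for exact line search safeguarded by a fixed fraction to the boundary.

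*Keywords:* linear programming, primal-dual interior-point methods, kernel function, large-update methods, lower bounds

*Classification:* 90C05, 90C51, 90C60

## 1. INTRODUCTION

Primal-dual interior-point methods (IPMs) for linear programming (LP) alternate between reducing a barrier parameter and returning to a neighbourhood of the central path. With the logarithmic barrier, small updates lead to $\mathcal O(\sqrt n\log\frac n\epsilon)$ iterations and large updates to $\mathcal O(n\log\frac n\epsilon)$ [9]. Peng et al. [8] and Bai et al. [3] narrowed this gap by using other kernel functions (KFs).

Touil and Chikouche [11] introduced a hyperbolic-logarithmic KF. Guerdouh et al. [5] studied the family
$$\psi(t)=\frac{t^2-1}{2}+a\big(\coth^p t-\log t-\coth^p1\big),\qquad a=\frac{\sinh^21}{\sinh^21+p\coth^{p-1}1}.\tag{1}$$
For $p=1$ and for fixed $p\ge2$ they obtained the large-update bound $\mathcal O(n^\kappa\log\frac n\epsilon)$, with $\kappa=\frac{p+2}{2p+2}$. Their basic KF has $\kappa=\frac34$. Their analysis uses a short default step, whereas their experiments go up to 90% of the way to the boundary and need few iterations. This raises the question whether a better step size gives a smaller exponent.

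The published lower bounds that we know do not answer it. Anstreicher [2] gave a logarithmic lower bound for Karmarkar's method with exact line search. Todd and Ye [10], in the closest earlier work, showed that long-step methods with the classical direction can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [4] reached $\sqrt n$, up to logarithmic factors, by repeating constraints of a Klee–Minty cube. Allamigeon et al. [1] obtained exponentially many iterations over a doubly exponential range of the gap. The last two results rest on the shape of the central path. Such arguments cannot give more than $\mathcal O(\sqrt n)$ iterations per halving of the gap, because small-update methods follow the path at that cost.

We prove lower bounds above this level for every fixed $p\ge 1$.

- **Bounded-growth steps (Theorem 3.5).** Suppose that no step multiplies a variable by more than a fixed $\Gamma$. On one LP per dimension, started at $x=s=e$, the method needs $\Omega((n/\log n)^\kappa\log\frac n\epsilon)$ iterations for all $e^{-n/(3\log n)}\le\epsilon\le1$. This matches [5] up to the factor $(\log n)^\kappa$.
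- **Fraction-to-the-boundary steps (Theorem 4.5).** These steps obey no growth restriction. With a threshold proportional to $n$ and a suitable noncentral start, one update needs $n^{\kappa-\delta}$ of them. This covers the rule implemented in [5], and safeguarded exact line search.

The examples use the second-order error of the Newton step. They direct a constant share of it onto a few complementarity products, which stay small however long the barrier pushes them up. Three ingredients are classical: Minty's sum and difference variables [6], repeated folding as in Murty's complementarity examples [7], and repeated variables as in [4].

Section 2 recalls the algorithm and gives a way of building LPs. Sections 3 and 4 treat the two classes of steps, and Section 5 concludes.

Throughout, $e$ as a vector is the all-one vector, products of vectors are componentwise, and arithmetic is exact over the reals. The dimension $n$ is sufficiently large. Constants in $\mathcal O$, $\Omega$ and $\Theta$ may depend on the fixed parameters, but not on $n$, $\epsilon$ or the iteration. The symbol $\tilde{\mathcal O}$ also hides a fixed power of $\log n$.

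## 2. PRELIMINARIES

### 2.1. The algorithm

Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual $\max\{b^Ty: A^Ty+s=c,\ s\ge0\}$, where $A$ has $n$ columns and full row rank. Put $w=xs/\mu$, $v=\sqrt w$ and $\Psi=\sum_i\psi(v_i)$. We call the $w_i$ *products*. The search direction of [5] is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu F(w),\tag{2}$$
where
$$F(w)=-\sqrt w\,\psi'(\sqrt w)=H(w)-w,\qquad H(t^2)=a\Big(1+\frac{pt\coth^{p-1}t}{\sinh^2t}\Big).$$
The function $H$ is decreasing, with $H(1)=1$ and $H>a$. Hence $F(w)$ has the sign of $1-w$, and
$$-w\le F(w)\le\mathcal O(w^{-p/2})\quad(w>0),\qquad F(w)=\Theta(w^{-p/2})\quad(w\le\tfrac12).\tag{3}$$
The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal, with sum $-\psi'(v)$. By the arithmetic-geometric mean inequality, a strictly feasible step of size $\alpha$ gives
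$$v_i^+\le v_i-\tfrac\alpha2\psi'(v_i).\tag{4}$$

Fix $\theta\in(0,1)$ and $\bar\tau>0$. Put $R=1/(1-\theta)$, and let $1\le\tau\le\bar\tau n$.

**Algorithm 1.** Start with $\mu=1$ at a strictly feasible point with $\Psi\le\tau$. While $n\mu\ge\epsilon$:

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi>\tau$, solve (2) and take a strictly feasible step of size $\alpha>0$.

We count the steps. Let $\alpha_{\max}$ be the supremum of the strictly feasible step sizes. The two classes of steps are:

- **(G)** $x^+\le\Gamma x$ and $s^+\le\Gamma s$, for a fixed $\Gamma>1$;
- **(F)** $\beta_1\le\alpha/\min(1,\alpha_{\max})\le\beta_2$, for fixed $0<\beta_1\le\beta_2<1$.

**Remark 2.1.** The experiments in [5] use (F) with $\beta_1=\beta_2=0.9$ and $\tau=n$. The analysis in [5, Theorem 3.13] concerns steps $\alpha\le(\rho(\sigma)-\rho(2\sigma))/(2\sigma)$, where $\sigma=\frac12\|\psi'(v)\|$ and $\rho$ inverts $-\frac12\psi'$ on $(0,1]$. Since $v_i\ge\rho(\sigma)$ and $\|d_x\|,\|d_s\|\le2\sigma$, all those steps satisfy (G) with $\Gamma=2$.

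### 2.2. Networks

A *node* is a pair $(x_j,s_j)$ of positive numbers with an integer *multiplicity* $k_j\ge1$. Its *input* is $q_j=s_j-x_j$ and its *output* is $r_j=s_j+x_j$. The *weighted* input and output are $\hat q_j=\sqrt{k_j}\,q_j$ and $\hat r_j=\sqrt{k_j}\,r_j$. A *network* is a finite set of nodes subject to
$$\hat q=U\hat r+\text{constant},\qquad U\text{ orthogonal}.$$
Its *velocity* $(\dot x,\dot s)$ preserves this relation and satisfies $s\dot x+x\dot s=\mu F(xs/\mu)$.

Within an inner loop we divide all node variables by $\sqrt\mu$. Each node then has $w=xs$ and $r^2=q^2+4w$, and
$$\dot x=\frac{F-x\dot q}{r},\qquad\dot s=\frac{F+s\dot q}{r},\qquad\dot r=\frac{q\dot q+2F}{r}.\tag{5}$$
Since $|q/r|<1$ and $U$ is orthogonal, the velocity exists and is unique. With $\zeta=\alpha\dot q/r$, a step gives
$$w^+=w+\alpha F+\frac{\alpha^2}4(\dot r^2-\dot q^2)=(1-\zeta^2)w+\alpha F\Big(1+\frac{\zeta q}r+\frac{\alpha F}{r^2}\Big).\tag{6}$$

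**Lemma 2.2.** Let a network, an initial state and $n\ge2\sum k_j$ be given. There are an LP with $n$ variables and a strictly feasible point from which steps along (2) reproduce steps along the network velocity. The product $w_j$ occurs $2k_j$ times. The remaining *padding* products have prescribed initial values and satisfy $w^+=w+\alpha F(w)$.

*Proof.* Repeat node $j$ exactly $k_j$ times, and let the columns of $E$ be the normalized indicator vectors of these groups. The matrix $\tilde U=EUE^T+I-EE^T$ is orthogonal. The space
$$\mathcal L=\{(\xi,\xi'):\xi'-\xi=\tilde U(\xi'+\xi)\}$$
has dimension $\sum k_j$, and $\xi^T\xi'=0$ on it. By polarization, $\mathcal L^\perp$ is obtained from $\mathcal L$ by exchanging the two halves.

Choose $A$ with kernel $\mathcal L$. Take the repeated vector $(x,s)$ as primal point and $(s,x)$ as dual slack, and define $b$ and $c$ accordingly. The repeated vectors $(\dot x,\dot s)$ and $(\dot s,\dot x)$ solve (2), so this form persists. Finally, add padding variables fixed by equations $x_i=1$. □

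## 3. STEPS OF BOUNDED GROWTH

In this section all steps satisfy (G), and $e^{-n/(3\log n)}\le\epsilon\le1$.

### 3.1. The example and some technical results

Put $m=\lfloor n/\log n\rfloor$, $\nu=\lfloor n/2\rfloor-m$ and $h_j=n(3/4)^{j-1}$. Node $0$ has multiplicity $\nu$, and nodes $1,\dots,m$ have multiplicity one. They form a ring:
$$q_1=\sqrt\nu\,r_0-3h_1,\qquad q_j=r_{j-1}-7h_j\quad(2\le j\le m),\qquad\sqrt\nu\,q_0=r_m.\tag{7}$$
Here $U$ is a permutation matrix.

**Lemma 3.1.** Suppose that the middle equations of (7) hold, that $w_1,\dots,w_m\le\omega$, and that $q_1^2\le49h_1^2+z$ with $z\ge0$. Then $r_m^2\le49h_m^2+4m\omega+z$.

*Proof.* If $r_{j-1}\le14h_j$, then $q_j^2\le49h_j^2$. Otherwise
$$q_j^2-49h_j^2=r_{j-1}^2-14h_jr_{j-1}\le r_{j-1}^2-49h_{j-1}^2.$$
Now use $r_j^2\le q_j^2+4\omega$ and induction. □

Set all products equal to one. By Lemma 3.1, following (7) once around the ring defines a continuous map of $q_0\in[0,1]$ into $[0,1]$. We take a fixed point as the initial state at $\mu=1$, with padding products equal to one. The resulting LP depends only on $n$. After scaling its columns, which does not affect the algorithm, the starting point is $x=s=e$.

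From now on $h_j$ is also divided by $\sqrt\mu$. The restriction on $\epsilon$ ensures that $h_1\ge n$ and $h_m\le1/n$ throughout the run. Let $j_1$ be the last index with $h_{j_1}\ge n$, and $j_2$ the first with $h_{j_2}\le1/n$. Then $j_2-j_1=\mathcal O(\log n)$.

**Lemma 3.2.** If all node products are $\mathcal O(1)$, then
$$q_0=o(1),\qquad q_{j_1}=-3h_{j_1}+(-1)^{j_1-1}\sqrt\nu\,r_0+o(1).$$

*Proof.* If $q_1>7h_1$, Lemma 3.1 gives
$$q_1^2<\nu r_0^2=r_m^2+4\nu w_0\le q_1^2-49h_1^2+\mathcal O(n),$$
which is impossible. So $|q_1|\le7h_1$ and $r_m^2=\mathcal O(m)$. It follows that $q_0=o(1)$ and $r_0=\mathcal O(1)$.

Whenever $q_j\le-h_j$, we have $r_j=-q_j+\mathcal O(1/h_j)$, and therefore
$$q_{j+1}+3h_{j+1}=-(q_j+3h_j)+\mathcal O(1/h_j).$$
Starting from $q_1+3h_1=\sqrt\nu\,r_0=\mathcal O(\sqrt n)$, this applies for all $j<j_1$. The errors sum to $\mathcal O(1/n)$. □

The next lemma is the key estimate. Any motion of $q_{j_1}$ is paid for by $\mathcal O(\log n)$ products.

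**Lemma 3.3.** Let $S=w_{j_1}+\dots+w_{j_2}$. If all node products are $\mathcal O(1)$, then
$$S^+\le S-\tfrac1{36}(\alpha\dot q_{j_1})^2+\mathcal O\big(\min(1,\alpha)^{2/(p+2)}\log n+n^{-2}\big).$$

*Proof.* Put $z=\min(1,\alpha)^{1/(p+2)}$. Positivity and (G) give $\alpha|F|\le2\Gamma w$, while (3) gives $|F|=\mathcal O(w^{-p/2})$. Using the first bound for small $w$ and the second for large $w$, we obtain
$$\alpha|F|=\mathcal O(z^2),\qquad\alpha|F|/\sqrt w=\mathcal O(z).$$
By (5),
$$\dot r=\frac qr\,\dot q+\frac{2\sqrt w}r\cdot\frac F{\sqrt w},$$
and the squares of the two coefficients sum to one. Hence $(\alpha\dot r)^2\le(\alpha\dot q)^2+\mathcal O(z^2)$ at every node. At a node with $|q|\le\frac23r$ we even have $(\alpha\dot r)^2\le\frac89(\alpha\dot q)^2+\mathcal O(z^2)$. If one of the nodes $j_1,\dots,j_2$ is of this kind, then $\dot q_{j+1}=\dot r_j$ yields
$$(\alpha\dot r_{j_2})^2\le\tfrac89(\alpha\dot q_{j_1})^2+\mathcal O(z^2\log n).$$

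Suppose that none is. By Lemma 3.2, $|q_{j_1}|\le7h_{j_1}$. Moreover, $|q_j|\le7h_j$ implies $r_j<14h_{j+1}$, and so $|q_{j+1}|\le7h_{j+1}$. Thus $r_{j_2}=\mathcal O(1/n)$, and (G) gives $|\alpha\dot r_{j_2}|=\mathcal O(1/n)$.

In both cases the claim follows from (6), which telescopes to
$$S^+=S+\alpha\sum_{j=j_1}^{j_2}F(w_j)+\tfrac{\alpha^2}4(\dot r_{j_2}^2-\dot q_{j_1}^2).\qquad\square$$

### 3.2. Growth of the products

**Lemma 3.4.** Throughout the run, all node products are $\mathcal O(1)$ and $w_0\ge R^{-1/4}$.

*Proof.* Before each update, $2\nu\psi(\sqrt{w_0})\le\bar\tau n$. During a step, a product that is at least one cannot increase, by (4), and a smaller one stays below $\Gamma^2$. So $w_0\le C_1-1$ always, for some constant $C_1\ge 2$.

Let bars denote averages over the nodes, weighted by multiplicity. By (6) and the orthogonality of $U$, $\bar w^+=\bar w+\alpha\bar F$. With $C_2=2C_1/a$, we prove by induction that
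$$\bar w\ge R^{-1/8},\qquad w_j\le\Gamma^2C_2R^{1/8}\,\bar w\quad(j\ge1).\tag{8}$$
Since $m=o(n)$, these inequalities imply $\bar w=w_0+o(1)\le C_1$, and hence the lemma. They hold initially and are preserved by updates of $\mu$.

Consider a step. Lemma 3.3 gives $|\alpha\dot q_{j_1}|=\mathcal O(\sqrt{\log n})$. By (G), Lemma 3.2 applies at both ends of the step. So $r_0$, $w_0$ and $\bar w$ change by $o(1)$. If $\bar w\le R^{-1/16}$, then $\bar F>0$. This preserves the first inequality.

The second inequality follows from (G) if $w_j<C_2$. If $w_j\ge C_2$, then (4) and the properties of $H$ give
$$\frac{w_j^+}{w_j}\le\Big(1-\frac\alpha2\Big(1-\frac1{C_2}\Big)\Big)^2,\qquad\frac{\bar w^+}{\bar w}\ge1-\alpha+\frac{\alpha a}{C_1},$$
where the expression being squared is positive. For $\alpha\le2a/C_1$, the first bound is at most the second. For larger $\alpha$, the first bound is $1-\Omega(1)$, whereas $\bar w^+/\bar w\ge1-o(1)$. In either case $w_j/\bar w$ does not increase. □

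### 3.3. Iteration complexity

**Theorem 3.5.** Fix $p\ge1$, $\theta$, $\bar\tau$ and $\Gamma$. Let $n$ be large, $1\le\tau\le\bar\tau n$ and $e^{-n/(3\log n)}\le\epsilon\le1$. On the LP defined by (7), every run of Algorithm 1 from $x=s=e$ whose steps satisfy (G) takes
$$\Omega\Big(\Big(\frac n{\log n}\Big)^{\frac{p+2}{2p+2}}\log\frac n\epsilon\Big)$$
steps.

*Proof.* We may assume that the run terminates. It has $T=\Theta(\log\frac n\epsilon)$ updates, each of which multiplies $w_0$ by $R$. By Lemma 3.4, $w_0=\Theta(1)$ throughout. So the factors by which the inner loops divide $w_0$ are bounded, and their product is $\Theta(R^T)$. Consequently $\Omega(T)$ of these factors are at least $R^{1/2}$.

Consider such an inner loop. Let $K$ be the number of steps until $w_0$ has first been divided by at least $R^{1/4}$. We may assume $K\le n$. The loop starts with $w_0\ge R^{3/4}$, so each of these steps starts with $w_0\ge R^{1/2}$. By (4), their sizes sum to $\mathcal O(1)$.

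By Lemma 3.2, $q_{j_1}$ changes by $\Omega(\sqrt n)$ over these steps. The Cauchy–Schwarz inequality gives $\sum(\alpha\dot q_{j_1})^2=\Omega(n/K)$. On the other hand, summing Lemma 3.3 and using Hölder's inequality gives
$$\sum(\alpha\dot q_{j_1})^2=\mathcal O\Big(\Big(1+\sum\alpha^{2/(p+2)}\Big)\log n\Big)=\mathcal O\big(K^{p/(p+2)}\log n\big).$$
Hence $K=\Omega((n/\log n)^\kappa)$. □

## 4. FRACTION-TO-THE-BOUNDARY STEPS

Under (F), a node with a very small output could rebound by a huge factor in one step, and Lemma 3.3 no longer applies. We therefore build a network in which some node cuts every step short and no such rebound occurs. In this section $\tau=\bar\tau n$, and all steps satisfy (F).

### 4.1. The example

Fix $W>R$ with $\psi(\sqrt{W/R})<\bar\tau<\psi(\sqrt W)$. We describe the network just after the first update, with variables divided by $\sqrt\mu$. *Time* means the sum of the step sizes taken so far.

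Let $\eta>0$ be a constant that is small in terms of $p$. Constants in exponents $\mathcal O(\eta)$ depend only on $p$. Put
$$\Lambda=\log n,\quad X=n^\eta,\quad d=X/\Lambda,\quad B=X^{1/(2p+4)},\quad Y=X^{p/2+1.4},\quad D=X^{p/2+1.45},$$
$$G=\lceil(XY^p)^{1/(p+2)}\rceil,\quad m=\lceil\tfrac1{50}\log_2X\rceil,\quad L=\lceil60/\eta\rceil,\quad N=\lceil\Lambda^{L+2}\rceil,$$
$$D_l=2^{(m-2)(L-l)}D,\qquad P=\lceil2D/d\rceil+7,\qquad J=PN^L.$$
Note that $D_0\ge n$.

**Nodes.** Take the complete $N$-ary tree of depth $L$.

- Each vertex of depth $l\ge1$ carries a chain of $m$ *folding nodes*, each of multiplicity $PG^2N^{L-l}$.
- Each leaf also carries $P$ *blocking nodes* of multiplicity one. There are $J$ of them in all.
- Outside the tree there are two layers of $J$ *reservoir nodes*, each of multiplicity $M$.

We choose $M$ as large as Lemma 2.2 allows. The tree has total multiplicity $n^{\mathcal O(\eta)}$, so $4JM=n-n^{\mathcal O(\eta)}$.

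**Connections.** All signals in this paragraph are weighted, and additive constants are omitted. Expand the vector of the $2J$ reservoir outputs in an orthonormal basis consisting of:

- the normalized all-one vector, whose coefficient is sent to the root;
- $J-1$ vectors of sum zero supported on the second layer, whose coefficients we call *spare signals*;
- $J$ further vectors, whose coefficients are the inputs of the second layer.

Inside a chain, each output is the next input. At the root and at the end of each chain, the signal is distributed to $i$ successors, where $i=P$ at a leaf and $i=N$ elsewhere. To do so, we append $i-1$ unused spare signals and apply an orthogonal matrix with first column $e/\sqrt i$. This uses exactly $J-1$ spare signals. Finally, the outputs of the blocking nodes are the inputs of the first layer. The resulting matrix $U$ is orthogonal.

**Units.** Put $\ell=(2M)^{-1/(2p+2)}\ge n^{-1/4}$ and $t_*=\ell^{p+2}=(2M)^{-\kappa}$. We measure time in units of $t_*$, blocking nodes in units of $\ell$, and folding nodes in units of $\ell/G$. Formulas (5) and (6) remain valid with a rescaled $F$, for which (3) becomes
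$$-t_*w\le F(w)\le\mathcal O(\chi w^{-p/2}),\qquad\chi=\begin{cases}XY^p&\text{at folding nodes},\\1&\text{at blocking nodes}.\end{cases}\tag{9}$$
Moreover, $F(w)=\Theta(\chi w^{-p/2})$ for $w\le2Y^2$.

In these units, the input of a tree node equals its predecessor's output, plus a constant, plus an *error* made of spare signals. The output of the root is $\bar r/t_*$, where $\bar r$ is the mean reservoir output in the original units.

**Constants and initial state.** Let a vertex of depth $l-1$ have output $y$, where the output of a chain is that of its last node. Give its children the offsets $o=iD_l/N$, $0\le i<N$. Apart from errors, a child's chain satisfies
$$q_1=y+o-2^{m-1}D_l,\qquad q_j=r_{j-1}-2^{m-j}D_l\quad(2\le j\le m).\tag{10}$$
The blocking nodes of a leaf with output $y$ have inputs $y-id$, $-3\le i\le P-4$, again apart from errors.

Initially, reservoir nodes have $q=0$ and $w=W$, so all errors vanish. Folding nodes have $w=Y^2$, blocking nodes have $w=d^2$, and padding products equal $W$. The tree contributes at most $n^{1/2+\mathcal O(\eta)}$ to $\Psi$. Hence $\Psi\le\tau$ before the update, and the starting point is admissible.

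Dropping the errors and replacing each $r_j$ by $|q_j|$ in (10) gives the *ideal* chain. Its inputs are 1-Lipschitz functions of $y$. For $y\in[0,2D_{l-1}]$ they satisfy
$$|q_j|\le2^{m-j}D_l,\qquad\operatorname{dist}(q_j,D_l\mathbb Z)=\operatorname{dist}(y+o,D_l\mathbb Z).\tag{11}$$
In the actual chain, $0\le r_j-|q_j|\le2\sqrt{w_j}$.

### 4.2. Some technical results

Fix $W'\in(1,W)$ with $\psi(\sqrt{W'})>\bar\tau$, and put $T_0=(\sqrt W-\sqrt{W'})/\psi'(\sqrt W)$. Let $t_i$ be the time of iterate $i$, and $\alpha_i=t_{i+1}-t_i$. Our induction hypothesis is
$$t_k\le T_0/t_*,\qquad\alpha_0,\dots,\alpha_{k-1}\le X.\tag{12}$$
Lemmas 4.1–4.4 assume (12) and concern the iterates $0,\dots,k$. We write $\iota=n^{-1/5}$. For small $\eta$, this is negligible compared with each negative power of $X$ used below.

**Lemma 4.1.**

(i) Reservoir products lie in $[W',W]$. Errors and their velocities are $\mathcal O(\iota)$. The root output lies in $[0,D_0]$ and has velocity $-\gamma_i+\mathcal O(\iota)$, where $\gamma_i=\Theta(1)$ and $|\gamma_i-\gamma_j|\le\iota|t_i-t_j|$.

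(ii) Folding nodes have $w=\Omega(Y^2)$, blocking nodes have $w=\Omega(1)$, and all tree nodes have $F\ge-\iota$.

(iii) Each tree node has input velocity $-\gamma_i\prod(q/r)+\mathcal O(\Lambda X/Y)$, where the product runs over the folding nodes that precede it. Its values $u_i,u_j$ at two iterates satisfy
$$|u_i-u_j|\le(|t_i-t_j|+X)/Y_1,\qquad Y_1=Y/\Lambda^2.\tag{13}$$

*Proof.* We use a simultaneous induction over the iterates. It includes the claim that all products are at most $W$ in the original units.

*The reservoir, in the original units.* Define a reference sequence by $r_\circ^+=r_\circ-\alpha\psi'(r_\circ/2)$, starting from $2\sqrt W$. Up to time $T_0$ it stays at least $\sqrt W+\sqrt{W'}$. We set $\gamma=\psi'(r_\circ/2)$.

Assume inductively that $|r-r_\circ|$ is at most $n^{-0.49}$ in the first layer and at most $n^{-0.96}$ in the second. Then the errors, in the new units, are at most $(G/\ell)\sqrt n\,n^{-0.96}\le\iota$. Comparison with the ideal chains shows that the blocking outputs are at most $n^{\mathcal O(\eta)}$. So $|q|\le n^{-1/2+\mathcal O(\eta)}$ in the first layer, and $|q|\le n^{-0.49+\mathcal O(\eta)}$ in the second.

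By (ii), $\|\psi'(v)\|^2\le n^{1+\mathcal O(\eta)}$. Reservoir nodes have $x,s=\Theta(1)$ and multiplicity $M$, so their velocities are at most $n^{\mathcal O(\eta)}$. Formula (5) gives
$$\dot r=-\psi'(r/2)+\mathcal O(|q\dot q|+q^2).\tag{14}$$
Thus $|\dot r+\gamma|\le n^{-0.49+\mathcal O(\eta)}$ in both layers. The same bound follows for $|\dot q|$ in the second layer, whose basis vectors have sum zero.

The remainder in (14) is therefore at most $n^{-1/2+\mathcal O(\eta)}$ in the first layer and $n^{-0.98+\mathcal O(\eta)}$ in the second. The discrete Gronwall inequality restores the inductive bounds at the next iterate. The velocity assertions in (i) also follow from (14).

*The velocities, in the new units.* By (ii) and (9), a folding node has $|F|/r=\mathcal O(X/Y)$. A path contains $\mathcal O(\Lambda)$ such nodes, so (5) proves the formula in (iii). Along a step, each ratio $q/r$ changes at rate $\mathcal O(1/Y)$, which proves (13). In particular, all input speeds in the tree are at most $\bar\gamma=\psi'(\sqrt W)+1$.

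*The products.* At a folding node, (6) gives $w^+\ge w+\alpha(F-X\bar\gamma^2/4)$. By (9), for a small constant $c_1$, the product increases when $w\le2c_1Y^2$. Otherwise it falls by $\mathcal O(X^2)$. So it stays above $c_1Y^2$.

At a blocking node, $w^+\ge(1-\beta_2)^2w$. Suppose that $w^+<w\le1$. Then $\dot x\dot s<0$, say with $\dot x<0$. From $\alpha|\dot x|\le\beta_2x$ and $x\dot s\le F+\bar\gamma\sqrt w$ we get
$$0>w^+-w\ge\alpha\big((1-\beta_2)F-\bar\gamma\sqrt w\big).$$
This forces $w=\Omega(1)$.

Finally, in the original units, (4) shows that $v$ can increase only if $v<1$, and then by $\mathcal O(X\ell)=o(1)$. So products stay at most $W$. By (9), this gives $F\ge-WG^2\ell^p\ge-\iota$. □

The next lemma excludes rebounds.

**Lemma 4.2.** Every blocking node has $r\ge B$.

*Proof.* Subscripts here denote iterates. Suppose that $r_j<B$; then $j\ge1$. Put $\omega=|u_{j-1}|$, and note that $BY_1/X^2\to\infty$.

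*Case 1: $\omega\le B/X$.* By (13), the steps $i<j$ with $t_i\ge t_j-3X$ have $|u_i|\le2B/X$. For these steps,
$$w_{i+1}\ge w_i+\alpha_i\big(F(w_i)-B^2/X\big).$$
If $w_i\ge3B^2$, then $w_{i+1}\ge B^2$. Otherwise $F(w_i)\ge2B^2/X$, because $B^{p+2}=\sqrt X$, and so $w$ grows at rate at least $B^2/X$. These steps either last for time at least $X$ or start from $w_0=d^2$. Hence $w_j\ge B^2$, which contradicts $r_j<B$.

*Case 2: $\omega>B/X$.* By symmetry between $x$ and $s$, assume $u_{j-1}>0$. Put $T=\omega Y_1/4$, so that $T/X\to\infty$. Consider the iterates $i<j$ with $z_i:=t_j-t_i\le T$. By (13), $u_i\in[\omega/2,3\omega/2]$, and hence
$$\omega z_i/2-B\le-q_i\le2\omega z_i+B.$$

We claim that $s_i\le B$ for all these iterates. If $s_{i+1}\le B$, then $s_i\le B/(1-\beta_2)$. So $w_i=\mathcal O(BY)$ and $F(w_i)>0$, and (5) gives $s_i<s_{i+1}$. The claim follows by backward induction.

Let $h$ be the first iterate with $t_j-t_h<200X$. Then $w_h=\mathcal O(B\omega X)$. For the iterates $i<h$ under consideration, $r_i\ge\omega z_i/4$. Therefore
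$$\sum\zeta_i^2\le36X\sum\frac{\alpha_i}{z_i^2}\le36X\int_{199X}^\infty\frac{dz}{z^2}\le\frac14.$$
By (6), $w_{i+1}\ge(1-\zeta_i^2)w_i+\alpha_iF(w_i)/2$. It follows that $w_i\le2w_h$ and $w_h\ge\frac14\sum\alpha_iF(w_i)$.

If $t_j\le T$, this gives $d^2\le2w_h=\mathcal O(BX)$, which is false. Otherwise these steps last for time at least $T/2$, so $w_h=\Omega(Tw_h^{-p/2})$. Since $\omega=\mathcal O(1)$, we obtain
$$Y_1=\mathcal O\big((BX)^{(p+2)/2}\big)=\mathcal O(X^{p/2+1.25}),$$
which is also false. □

**Lemma 4.3.** Every step has size $\Omega(1)$. For $i<j$,
$$t_j-t_i\le X+\tilde{\mathcal O}(1/X)\,(\alpha_i^2+\dots+\alpha_{j-1}^2).$$

*Proof.* By (5) and (9), the variables of a tree node decrease at relative rate at most $|\dot q|/r+t_*$. Hence, by Lemma 4.1,
$$1/\alpha_{\max}\le\max_{\text{blocking nodes}}|\dot q|/r+\mathcal O(1/Y).$$
Lemma 4.2 and (F) now give the first claim.

Put $X_1=X/(\Lambda^2N^L)$, and let $I$ be an elapsed time interval of length $X$. Call a time in $I$ *critical* if some blocking node has $r<X_1|\dot q|$.

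A node whose speed is at most $2B/X$ throughout $I$ causes no critical times. By (13), any other node moves monotonically on $I$, with speed varying by at most a factor of three. Its critical times thus lie in an interval of length $\mathcal O(X_1)$. Each leaf output moves by $\mathcal O(X)$ on $I$, so only $\mathcal O(\Lambda)$ nodes per leaf are involved.

Consequently $I$ contains an interval of length $X_1$ without critical times. Either one step covers this interval or some step starts in it. In both cases $I$ meets a step of size $\Omega(X_1)$. Apply this to $\lfloor(t_j-t_i)/X\rfloor$ disjoint intervals, and note that each step meets at most three of them. □

### 4.3. An estimation of the step size

**Lemma 4.4.** At iterate $k$ we have $\alpha_{\max}\le X$.

*Proof.* We find a leaf whose output moves at speed $\Omega(1)$ and whose blocking nodes have small products.

*Step 1: active chains.* For a chain of depth $l$, put
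$$V=D_l/(N\Lambda^3),\qquad\Phi=\sum_{j=1}^m\max(w_j-V^2,0).$$
Declare the root *active*. A chain is *driven* if its parent is active and $\operatorname{dist}(y+o,D_l\mathbb Z)\ge D_l/(2N)$. It is *active* if it is driven and $\Phi\le2mV^2$.

By induction on the depth, an active vertex has output in $[0,2D_l]$ and output speed $\Omega(1)$. Indeed, consider an initial segment of a driven chain whose products are at most $3mV^2$. Its inputs, and that of the next node, are within $\mathcal O(m^{3/2}V)=o(D_l/N)$ of their ideal values. By (11), each node of the segment has $|q|/r=1-\mathcal O(\Lambda^{-5})$. The assertion follows from (11) and Lemma 4.1(iii).

In the same way, the first node with $w>2V^2$ in a driven chain has $|\dot q|=\Omega(1)$ and $|q|=\mathcal O(D_{l-1})$.

*Step 2: decrease of large products.* A folding product changes by $\mathcal O(X^2)=o(V^2)$ in one step. By (6), if $w\ge V^2/2$, it changes by at most $-\zeta^2w+\mathcal O(\alpha X(Y/V)^p)$. If $\Phi>mV^2$, some node has $w>2V^2$. So Step 1 gives
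$$\Phi^+\le\Phi+g\alpha-\lambda\alpha^2\,\mathbf 1[\text{driven and }\Phi>mV^2],$$
with $g=\tilde{\mathcal O}(X^{1-1/20})$ and $1/\lambda=\mathcal O(D_{l-1}^2/V^2)=\tilde{\mathcal O}(X^{1/25})$.

Call a blocking node *driven* if its leaf is active; it then has $|q|\le3D$ and $|\dot q|=\Omega(1)$. For any blocking node with $w\le d^2$, Lemma 4.2 and (6) give $w^+\le d^2+\mathcal O(X^2/B)\le2d^2$. If $w>d^2$, then $|\zeta|=\mathcal O(\Lambda)$ and
$$w^+\le w+g\alpha-\lambda\alpha^2\,\mathbf 1[\text{driven}],$$
now with $g=\tilde{\mathcal O}(X^{-p})$ and $1/\lambda=\mathcal O(D^2/d^2)=\tilde{\mathcal O}(X^{p+0.9})$.

In both cases $g/(\lambda X)=\tilde{\mathcal O}(X^{-1/100})$. Consider consecutive steps that all start above the relevant threshold, $mV^2$ or $d^2$. By Lemma 4.3, the total increase over them is at most
$$gX+\lambda\Big(\frac12\sum\alpha^2-\sum_{\text{driven}}\alpha^2\Big).$$

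Call a chain or blocking node *starved* at iterate $j$ if, for some $i<j$, its undriven steps carry more than half of $\alpha_i^2+\dots+\alpha_{j-1}^2$. Initially no threshold is exceeded. By going back to the last crossing of the threshold, we see that an unstarved chain has $\Phi\le mV^2+2gX\le2mV^2$. Likewise, an unstarved blocking node has $w\le2d^2+gX\le3d^2$.

*Step 3: averaging.* Keep the run fixed and choose a root-to-leaf path uniformly at random. Suppose that its chain at a given depth is undriven with probability at most $\pi$ at each iterate.

For fixed $j$, the sums $\alpha_i^2+\dots+\alpha_{j-1}^2$ lie between $\Omega(1)$ and $n$, so they fall into $\mathcal O(\Lambda)$ dyadic classes. If the chain is starved, undriven steps carry more than a quarter of the largest sum in some class. By Markov's inequality, this has probability $\mathcal O(\Lambda\pi)$. The same argument applies to the blocking nodes of the chosen leaf, which are all starved together.

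Let $\pi_l$ be the largest probability, over the iterates $0,\dots,k$, that the vertex of depth $l$ is inactive. At most one of the $N$ children of an active vertex is undriven. Hence
$$\pi_0=0,\qquad\pi_l\le\mathcal O(\Lambda)(\pi_{l-1}+1/N).$$
So at iterate $k$ the leaf is inactive, or its blocking nodes are starved, with probability $\mathcal O(\Lambda^{L+1}/N)<1$.

*Step 4: the blocking node.* Take an active leaf with unstarved blocking nodes. Suppose that its output is increasing; the other case is symmetric. One of its blocking nodes has $q\in[-3d,-d]$, and hence $x\ge d$ and $r\le5d$. As $\dot q=\Omega(1)$ and $F=\mathcal O(1)$,
$$-\frac{\dot x}x=\frac{\dot q-F/x}r=\Omega(1/d).$$
Therefore $\alpha_{\max}=\mathcal O(d)\le X$. □

### 4.4. Iteration complexity

By *safeguarded exact line search* we mean minimizing $\Psi$ over $0\le\alpha\le\beta\min(1,\alpha_{\max})$, for a fixed $\beta\in(0,1)$.

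**Theorem 4.5.** Fix $p\ge1$, $\theta$, $\bar\tau$, $\beta_1$, $\beta_2$ and $\delta>0$. Let $\tau=\bar\tau n$ and $\epsilon\le1$. For all large $n$, there are an LP with $n$ variables and a strictly feasible start with $\Psi\le\tau$ such that the first inner loop of Algorithm 1 takes at least
$$n^{\frac{p+2}{2p+2}-\delta}$$
steps whenever the steps satisfy (F). The same bound holds for safeguarded exact line search.

*Proof.* By Lemma 4.4 and induction, every step that starts by time $T_0/t_*$ has size at most $X$. Up to that time, Lemma 4.1 gives $\Psi\ge4JM\psi(\sqrt{W'})>\tau$, so the loop continues. It therefore has at least
$$T_0/(Xt_*)\ge n^{\kappa-\mathcal O(\eta)}$$
steps. Choose $\eta$ small in terms of $\delta$.

For the line search, we show by induction that it returns the right endpoint, so that it satisfies (F) with $\beta_1=\beta_2=\beta$. In the original units, a product contributes
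$$-\tfrac12F(w)(\dot x/x+\dot s/s)$$
to $d\Psi/d\alpha$, where $x$, $s$ and $w$ are evaluated at the moving point. By Lemma 4.4 the search interval has length at most $Xt_*\le n^{-1/2}$. On it, each reservoir or padding product contributes $-F^2/(2w)+o(1)$, for a total of $-\Omega(n)$.

Throughout the interval, all variables keep at least the fraction $1-\beta$ of their values. So, in the new units, a blocking node has
$$-\iota\le F\le\mathcal O(1),\qquad-\mathcal O(1/B)\le\dot x/x+\dot s/s\le\mathcal O(1),$$
and contributes at most $\mathcal O(1/B)$. A folding node contributes $\mathcal O(X/Y)$. Returning to the original units multiplies these bounds by $2M$ and $2M/G^2$, respectively. The folding nodes have total multiplicity $mLJG^2$, so the tree contributes at most
$$\mathcal O\big(MJ(1/B+\Lambda X/Y)\big)=o(n).$$
Thus $\Psi$ decreases strictly on the whole search interval. □

**Remark 4.6.** The search interval contains $\beta$ times the default step. By [5, Theorem 3.13], the upper bounds of [5] therefore hold for safeguarded exact line search, up to the factor $1/\beta$. For $p=1$ and each fixed $p\ge2$, with $\tau=\bar\tau n$, the worst-case exponent of this rule is thus exactly $\kappa$.

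## 5. CONCLUSIONS AND REMARKS

For fixed $p$, the exponent $\frac{p+2}{2p+2}$ in [5] cannot be lowered by bounded-growth steps, by fraction-to-the-boundary steps, or by safeguarded exact line search. In particular, $\frac34$ is the correct exponent for the basic KF under the default step and under safeguarded exact line search. Within the family (1) and these step rules, a bound of order $n^{1/2+o(1)}$ is impossible for any fixed $p$.

The examples require very large $n$, so they do not conflict with the small iteration counts reported in [5]. Theorem 4.5 concerns one update from a noncentral point, and we have not extended it to a whole run from the central path. Exact line search with neither a safeguard nor a growth bound is covered by neither theorem and remains open here.
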